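# On Paths and Brooms: A Dichotomy for Model Checking Strategic (De)Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic Deconstruction, Construction and Update Logic (SDL, SCL and SUL) describe agents who remove and add edges of a weighted graph while a traveller moves through it. We ask on which graphs a *fixed* formula of these logics can be checked efficiently. The graph of a model records, ignoring directions and loops, the edges that are present or that the formula's budgets can pay for. We prove a dichotomy for all classes of finite graphs closed under subgraphs. If the connected members of the class have bounded vertex integrity, every fixed formula can be checked in polynomial time. Otherwise, checking one formula per logic, the same for all such classes, is PSPACE-complete for SDL and SCL and EXPTIME-complete for SUL, with costs at most 5. The hard cases include paths and trees of depth two. For SUL, the degree of the polynomial cannot be bounded independently of the formula and the class.

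## 1 Introduction

In verification, the specification is usually short and the system is large. The system also tends to have a simple layout, such as a pipeline or a shallow hierarchy of modules. A hardness result for model checking therefore leaves an important question open: does the difficulty remain when the specification is fixed and the layout is simple?

Catta, Galimullin and Mittelmann [5] recently introduced three logics for systems whose transitions change during execution. In SDL a *demon* permanently removes edges, in SCL an *angel* adds them, and in SUL both act. They proved that model checking is PSPACE-complete for SDL and SCL, and in EXPSPACE for SUL. Their lower bounds write a quantified Boolean formula into the specification, so they say nothing about fixed specifications. There is reason to hope for better algorithms in that case. For instance, model checking sabotage modal logic is also PSPACE-complete, yet it is polynomial for every fixed formula [17].

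**Our contribution.** We determine how far this hope is justified on classes of graphs closed under subgraphs. The restriction applies to the *footprint* of a model, the simple graph of its present or affordable edges. Theorem 4 shows that every such class falls into one of two cases.

- If its connected members have bounded *vertex integrity*, that is, they split into bounded pieces after boundedly many vertices are deleted, then every fixed formula can be checked in polynomial time.
- Otherwise, a fixed formula is PSPACE-complete for SDL and SCL, and EXPTIME-complete for SUL. The formula does not depend on the class.

Thus bounding treewidth, pathwidth, degree or treedepth does not in general give polynomial algorithms, unless P = PSPACE in the case of SDL and SCL. On paths, a single strategic operator with budget 1 and CTL goals is already hard. For SUL the boundary is unconditional, since P ≠ EXPTIME, and the EXPSPACE bound of [5] is tightened along the way. Finally, Theorem 5 shows that model checking SUL is not fixed-parameter tractable in formula size and vertex integrity combined.

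## 2 Logics and Footprints

### 2.1 Models and Logics

We recall the definitions of [5]. All models and graphs are finite.

**Definition 1 (Model and Round).** A *model* $\mathcal M=(S,\to,\mathcal V,\mathcal C)$ consists of a set of states, a serial edge relation, a valuation of atoms, and costs $\mathcal C:S\times S\to\mathbb N^+$. Its size $|\mathcal M|$ counts states, edges, true atoms and costs. A *position* is a pair $(\mathcal M,s)$ with $s\in S$.

In a *round with budgets $n,m$*, the angel picks a set $A$ of non-edges of total cost at most $n$. Simultaneously, the demon picks a set $B$ of edges of total cost at most $m$ whose removal preserves seriality. The traveller then follows an edge $s\to s'$ of $\mathcal M'=(\mathcal M\setminus B)\cup A$, and the next position is $(\mathcal M',s')$.

**Definition 2 (SUL, SDL and SCL).** The formulas $\varphi$ of SUL are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle C\rangle\!\rangle^{n,m}\psi,\qquad \psi::=\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi,$$
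where $C\subseteq\{\mathrm{ang},\mathrm{dem}\}$. A strategy maps positions to choices within the budget. The formula $\langle\!\langle C\rangle\!\rangle^{n,m}\psi$ holds if the agents in $C$ have strategies such that, for all strategies of the other agents and all moves of the traveller, the resulting sequence of positions satisfies $\psi$.

SDL is the fragment with operators $\langle\!\langle \mathrm{ang},\mathrm{dem}\rangle\!\rangle^{0,b}$, and SCL is the fragment with operators $\langle\!\langle \mathrm{ang},\mathrm{dem}\rangle\!\rangle^{b,0}$.

We write $\langle b\rangle$ for the operator of whichever fragment is under discussion. In SUL it denotes the SCL operator. Under $\langle b\rangle$ only one agent acts, so each pair of states changes its status at most once. Budget 0 gives CTL, and we use its operators $\Diamond$, $\mathsf{EF}$ and $\mathsf E(\cdot\,\mathsf U\,\cdot)$.

Fix an operator. Let $\mathrm{Pre}(Y)$ be the set of positions at which $C$ has a choice that puts the next position in $Y$, whatever the others and the traveller do. Write $\|\alpha\|$ for the set of positions satisfying $\alpha$. The following standard fact is proved in the Technical Appendix.

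**Lemma 1.** *Applied to $\mathsf X\alpha$, $\alpha\,\mathsf U\,\beta$ and $\alpha\,\mathsf R\,\beta$, the operator defines, respectively,*
$$\mathrm{Pre}(\|\alpha\|),\qquad \mu Y.\,\|\beta\|\cup(\|\alpha\|\cap\mathrm{Pre}(Y)),\qquad \nu Y.\,\|\beta\|\cap(\|\alpha\|\cup\mathrm{Pre}(Y)).$$

In particular, an until formula describes an ordinary reachability game, and we may describe winning strategies using memory.

### 2.2 Footprints

**Definition 3 (Footprint).** The *$b$-footprint* of $\mathcal M$ is the simple undirected graph on $S$ in which distinct states $s,t$ are adjacent if $(s,t)$ or $(t,s)$ is an edge or has cost at most $b$.

Rounds with budgets at most $b$ do not change the $b$-footprint. In SDL the costs of non-edges are irrelevant and may be raised, so there one can simply think of the underlying graph of $\to$.

**Definition 4 (Tame Class).** The *vertex integrity* of a graph $G$ is the minimum, over vertex sets $Z$, of $|Z|$ plus the size of a largest component of $G-Z$. A class of graphs is *tame* if its connected members have bounded vertex integrity.

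**Example 1 (Access control).** Consider a system with $k$ gateway states and any number of user sessions, each with at most $k$ states. Suppose that no transition between two different sessions is present or affordable. The footprint then has vertex integrity at most $2k$. If sessions may have arbitrarily many states, the class of footprints is no longer tame, even with one gateway and star-shaped sessions.

**Definition 5 (Broom).** For $d,k\geq1$, the *broom* $B(d,k)$ is the tree with a root, $k$ otherwise disjoint paths of $d$ edges starting at the root, and $k$ leaves attached to the far end of each path. Let $\mathcal B_d$ be the class of subgraphs of the brooms $B(d,k)$, $k\geq 1$, and let $\mathcal P$ be the class of paths.

**Lemma 2.** *A subgraph-closed class that is not tame contains $\mathcal P$, or contains $\mathcal B_d$ for some $d\geq1$.*

The proof is a depth-first search argument, given in the Technical Appendix.

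## 3 Expressivity on Paths and Brooms

We show that on both shapes the logics can evaluate first-order properties of a word that the agents are editing.

**Definition 6 (Marked Word).** Fix disjoint non-empty finite sets $\Sigma$ of letters and $T$ of *tracks*. Write $[N]=\{1,\dots,N\}$. A *marked word* is a pair $(w,X)$ with $w\in\Sigma^N$, $N\geq1$, and a set of *marks* $X\subseteq[N]\times T$. First-order formulas speak about it using $x=y$, $x<y$, $a(x)$ for $a\in\Sigma$, and $t(x)$ for $t\in T$.

**Lemma 3.** *Fix one of the three logics, a finite set $\Theta$ of first-order sentences, and a shape, either $\mathcal P$ or $\mathcal B_d$. There are models $\mathcal M(w,X)$, computable in polynomial time, and formulas $\hat\theta$ for $\theta\in\Theta$, with the following properties.*

1. *All costs are at most 5, all budgets are at most 4, and the 4-footprint has the given shape.*
2. *There are three* home *states $r,h_0,h_1$, each named by an atom true only there. The edges among them are the three loops, $r\leftrightarrow h_0$ and $r\leftrightarrow h_1$. All pairs of home states cost 5.*
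3. *The pairs of cost 1 correspond bijectively to $[N]\times T$. Such a pair is an edge iff its element is outside $X$ (SDL), or inside $X$ (SCL and SUL). Nothing else depends on $X$.*
4. *$(\mathcal M(w,X),r)\models\hat\theta$ iff $(w,X)\models\theta$.*

*On paths, $\hat\theta$ is a CTL formula. On brooms, it does not depend on $d$.*

*Proof.* Every pair costs 5 unless stated otherwise. We call edges of cost 5 *fixed*. Every state will have a fixed outgoing edge, so seriality never restricts the demon. Put $\mathit{home}:=r\vee h_0\vee h_1$. Colours are atoms.

A *switch* of colour $c$ and cost $j$ is a state of colour $c$ whose loop costs $j$ and whose other successors do not have colour $c$. It is *on* if the loop is absent (SDL) or present (SCL and SUL). This is expressed by $\mathit{on}_c:=c\wedge\neg\Diamond c$ or $\mathit{on}_c:=c\wedge\Diamond c$, respectively. Under $\langle b\rangle$, switches can be turned on but not off. Each $(i,t)\in[N]\times T$ gets a switch of colour $t$ and cost 1, which is on iff $(i,t)\in X$.

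**Paths.** Attach fixed edges $h_1\to v_1\to\dots\to v_\ell\to v_\ell$. The states $v_1,\dots,v_{\ell-1}$ form $N$ blocks. Block $i$ is a state of colour $w_i$ followed by the switches $(i,t)$, in a fixed order of $T$. The state $v_\ell$ has colour $\mathit{end}$. Consecutive states have different colours, and items 1–3 hold for the model.

Let $u$ be the word listing the colours of $v_1,\dots,v_\ell$ and the status of each switch. Restrict the quantifiers of $\theta$ to first positions of blocks, and read $t(x)$ at the appropriate fixed offset from $x$. This gives a first-order sentence about $u$.

By Kamp's theorem [13], in the form given in [8], every first-order property of non-empty finite words is defined by an LTL formula with $\mathsf X$ (false at the last position) and $\mathsf U$. In that formula, express letters by colours and $\mathit{on}_c$. Replace $\mathsf X\alpha$ by $\bigvee_c(c\wedge\Diamond(\neg c\wedge\alpha))$, and $\alpha\,\mathsf U\,\beta$ by $\mathsf E(\alpha\,\mathsf U\,\beta)$. Walks from $v_j$ can only stay or advance, so by induction each subformula keeps its truth value at each $v_j$. If $\theta'$ is the result, put $\hat\theta:=\Diamond(h_1\wedge\Diamond(\neg\mathit{home}\wedge\theta'))$.

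**Brooms.** Here the order of the word is stored in numbers of leaves. For each $i\in[N]$, add a directed path of $d$ fixed edges from $r$ to a *hub* $u_i$, which satisfies the atoms $\mathit{hub}$ and $w_i$. Join $u_i$ by fixed edges in both directions to its own copies of the following switches.

| Colour | Cost | Initial status |
|---|---|---|
| each track $t$ | 1 | on iff $(i,t)\in X$ |
| $\mathit{sel}$ | 2 | off |
| each variable $x$ of $\Theta$ | 3 | off |
| $g_1,g_2,g_3,g_4$ | 4 | off |

The hub $u_i$ also has $i$ leaves of colour $\mathit{unit}$. Each unit $v$ has a fixed edge to $u_i$. The pairs $(u_i,v)$ and $(v,v)$ cost 4. Initially both are edges in SDL, and neither is an edge in SCL and SUL. Items 1–3 hold for this model too.

Call $v$ *lit* if $(u_i,v)$ is an edge and $(v,v)$ is not. The agent can light an untouched unit with one change and extinguish it with a second. As each pair changes at most once, a unit becomes lit at most once in a play.

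At a hub, $[c]:=\Diamond\mathit{on}_c$ says that its $c$-switch is on, and $\mathit{lit}:=\Diamond(\mathit{unit}\wedge\neg\Diamond\mathit{unit})$ says that one of its units is lit. At $r$ we use
$$\begin{aligned}
\mathsf{Some}\,\alpha&:=\mathsf{EF}(\mathit{hub}\wedge\alpha),&\mathsf{Step}_b(\alpha)&:=\langle b\rangle\mathsf X(r\to\alpha),\\
\mathsf{All}\,\alpha&:=\neg\mathsf{Some}\,\neg\alpha,&\mathsf{Run}_b(\alpha,\beta)&:=\langle b\rangle\big(\alpha\,\mathsf U\,(\neg r\vee(\alpha\wedge\beta))\big).
\end{aligned}$$
In $\mathsf{Step}$ and $\mathsf{Run}$, the traveller can stay at $r$ and loses by leaving. So $\mathsf{Step}_b(\alpha)$ says that one move of the agent can make $\alpha$ true at $r$. Likewise, $\mathsf{Run}_b(\alpha,\beta)$ says that some finite sequence of moves keeps $\alpha$ true at $r$ throughout and ends with $\beta$ true.

*Counting.* Let $\mathit{Inv}_x$ be the conjunction of

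- (a) $\mathsf{All}\bigwedge_{j=1}^3([g_{j+1}]\to[g_j])$;
- (b) $\mathsf{Step}_4(\mathsf{All}([g_1]\to[g_4]))$;
- (c) $\mathsf{Some}([g_1]\wedge\neg[g_2])\to\mathsf{All}\,\neg\mathit{lit}$;
- (d) $\mathsf{Some}([g_3]\wedge\neg[g_4])\to\mathsf{All}([x]\to\mathit{lit})$.

Put $\mathit{Cover}_x:=\mathsf{Run}_4\big(\mathit{Inv}_x,\ \mathsf{All}([\mathit{sel}]\to[g_4])\big)$.

*Claim. Suppose that all pairs of cost 4 have their initial status, that $u_i$ is the only hub satisfying $[x]$, and that exactly $m$ hubs satisfy $[\mathit{sel}]$. Then $\mathit{Cover}_x$ holds at $r$ iff $m\leq i$.*

By (a), each hub has a *stage* in $\{0,\dots,4\}$, the number of its $g$-switches that are on. Call a hub *busy* in stages 1 to 3. A round changes at most one pair of cost 4, so (b) says that at most one hub is busy.

If $m\leq i$, the agent treats the selected hubs in turn. For each, she turns on $g_1$ and $g_2$, lights an untouched unit of $u_i$, turns on $g_3$ and $g_4$, and extinguishes the unit. These six moves preserve $\mathit{Inv}_x$.

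Conversely, take a successful sequence of moves. The agent may have turned on cheaper switches too, but the original $m$ hubs remain selected and $u_i$ still satisfies $[x]$. Each of the $m$ hubs passes through every stage, and their busy intervals are disjoint. By (c), no unit of $u_i$ is lit in stage 1. By (d), one is lit in stage 3. So some unit of $u_i$ becomes lit within each interval. No unit becomes lit twice, and hence $m\leq i$. This proves the claim.

*Translation.* Assume that no variable is quantified twice in a sentence. The translation commutes with Boolean connectives, and
$$\begin{aligned}
\widehat{a(x)}&:=\mathsf{Some}([x]\wedge a), &\widehat{\exists x\,\theta}&:=\mathsf{Step}_3((\mathsf{Some}[x])\wedge\hat\theta),\\
\widehat{t(x)}&:=\mathsf{Some}([x]\wedge[t]), &\widehat{x<y}&:=\mathsf{Run}_2(\top,\ \mathit{Cover}_y\wedge\neg\mathit{Cover}_x),\\
\widehat{x=y}&:=\mathsf{Some}([x]\wedge[y]).
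\end{aligned}$$
Let $\sigma$ assign values in $[N]$ to the variables quantified above a subformula $\theta$. Represent $\sigma$ by turning on the $x$-switch of $u_{\sigma(x)}$ for each such $x$. We show by induction that $\hat\theta$ holds at $r$ in this model iff $(w,X)\models\theta[\sigma]$.

The left column is immediate. For $\exists x$, the agent must turn on an $x$-switch. This uses her whole budget, so her move just extends $\sigma$. For $x<y$, she can alter only track switches and $\mathit{sel}$-switches, and she can select any number $m\leq N$ of hubs. By the claim she succeeds iff $\sigma(x)<m\leq\sigma(y)$ for some $m$, that is, iff $\sigma(x)<\sigma(y)$. This proves item 4. ∎

So far the traveller has played no active part. She now becomes the opponent.

**Definition 7 (Home Game).** A *home game* is given by first-order sentences $\mathit{win}_s$ and $\mathit{lose}_s$ for $s\in\{r,h_0,h_1\}$. It is played over a word $w$ by a *marker* and the traveller.

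At $(X,s)$, the marker loses if $(w,X)\models\mathit{lose}_s$. Otherwise he wins if $(w,X)\models\mathit{win}_s$. If neither holds, he adds at most one mark. The traveller then stays or moves to a neighbour on the line $h_0 - r - h_1$. The marker loses infinite plays.

This is the *monotone* game. In the *reversible* game he may also delete at most one mark in the same move.

**Lemma 4.** *Fix a monotone home game and SDL or SCL, or a reversible home game and SUL. For each shape there is a formula $\Gamma$ of that logic such that $(\mathcal M(w,X),r)\models\Gamma$ iff the marker wins from $(X,r)$. On brooms, $\Gamma$ does not depend on $d$.*

*Proof.* Apply Lemma 3 to the six sentences. Put $\mathit{Win}:=\bigvee_s\big(s\wedge\Diamond(r\wedge\widehat{\mathit{win}_s})\big)$, and define $\mathit{Lose}$ likewise. Every home state has an edge to $r$, so these formulas express the stopping conditions. Let $\Gamma$ apply $\langle1\rangle$ (monotone case) or $\langle\!\langle\mathrm{ang},\mathrm{dem}\rangle\!\rangle^{1,1}$ (reversible case) to
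$$\neg\mathit{Lose}\ \ \mathsf U\ \ \big(\neg\mathit{home}\vee(\mathit{Win}\wedge\neg\mathit{Lose})\big).$$
By item 3, the available updates are exactly the marker's moves. The traveller loses by leaving home, and by item 2 her other moves are those of the home game. Lemma 1 finishes the proof. ∎

## 4 Model Checking

**Definition 8 (Fixed-Formula Model Checking).** Let $\varphi$ be a formula with greatest budget $b$, and let $\mathcal G$ be a class of graphs. The problem $\mathrm{MC}(\varphi,\mathcal G)$ asks whether $(\mathcal M,s)\models\varphi$, for an input position whose $b$-footprint is promised to lie in $\mathcal G$.

Hardness refers to polynomial-time many-one reductions that respect the promise. We prove the lower bounds first.

**Theorem 1.** *SDL and SCL each have formulas $\Gamma_{\mathrm{path}}$ and $\Gamma_{\mathrm{broom}}$ such that $\mathrm{MC}(\Gamma_{\mathrm{path}},\mathcal P)$ and every $\mathrm{MC}(\Gamma_{\mathrm{broom}},\mathcal B_d)$ are PSPACE-hard. The formula $\Gamma_{\mathrm{path}}$ has the form $\langle1\rangle(\alpha\,\mathsf U\,\beta)$ with $\alpha,\beta$ in CTL.*

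*Proof.* By Lemma 4, it suffices to give one PSPACE-hard monotone home game. We reduce from the truth of
$$\Psi=\exists x_1\forall y_1\cdots\exists x_m\forall y_m\,(D_1\wedge\dots\wedge D_\ell),$$
where the $D_j$ are clauses. The players will choose an assignment, and the marker will then copy it once for each clause.

Add dummy variables $z_j$, and list the variables as $x_1,z_1,y_1,\dots,x_m,z_m,y_m$. The word $w$ consists of blocks $0,\dots,\ell$ of length $\lambda=3m$, each with one position per variable in this order. The letter at position $i$ records $i\bmod3$, whether $i$ starts a block, and whether it lies in block 0. In block $j\geq1$ it also records which literals of its variable occur in $D_j$. The alphabet is independent of $\Psi$.

There are three tracks, $\mathit{zero}$, $\mathit{one}$ and $\mathit{read}$. All congruences below are modulo 3. A set of marks is *legal* if the following hold.

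- The tracks $\mathit{zero}$ and $\mathit{one}$ are disjoint, and their union is an initial segment $[p]$, possibly empty. They define values $\mathit{val}(i)$ for $i\leq p$.
- The track $\mathit{read}$ is an initial segment $[q]$, possibly empty.
- If $p<\lambda$, then $q=0$. If $p\geq\lambda$, then $p-q\equiv0$ or $p-q\equiv1$.
- If $q>0$ and $p\equiv q$, then $\mathit{val}(p)=\mathit{val}(q)$.

The marker loses in two situations:

- the marks are illegal;
- $0<p\leq\lambda$, $p\equiv0$, and the traveller is at $h_e$ with $e\neq\mathit{val}(p)$.

He wins in two situations:

- $0<p\leq\lambda$, $p\not\equiv1$, and the traveller is at $r$;
- $p=|w|$, $p\equiv q$, and every block $j\geq1$ has a position whose value satisfies a literal recorded there.

All these conditions are fixed first-order sentences.

Play starts with no marks. A move that preserves legality either passes or increases one of $p,q$ by one. Since $\lambda\equiv0$, the pair $(p,q)$ must follow the sequence
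$$(0,0),\dots,(\lambda,0),(\lambda+1,0),(\lambda+1,1),(\lambda+2,1),(\lambda+2,2),\dots$$
At $(\lambda+q,q)$ with $q>0$, legality forces $\mathit{val}(\lambda+q)=\mathit{val}(q)$. So the second winning condition can be reached exactly when the assignment in block 0 satisfies every clause.

Suppose $\Psi$ is true. The marker never passes and chooses each $x_j$ according to a winning strategy for $\Psi$. After he assigns $z_j$, the traveller must be at some $h_e$, or she loses. He then sets $y_j=e$, and she cannot reach $h_{1-e}$ in one move. Block 0 thus receives a satisfying assignment, and he wins by copying it.

Suppose $\Psi$ is false. The traveller goes to $r$ whenever $p=0$, $p\equiv1$ or $p>\lambda$. When $z_j$ is assigned, she moves from $r$ to $h_e$, where $e$ is the value of $y_j$ in a refuting strategy. She stays there while $p\in\{3j-1,3j\}$. The first winning condition never holds, and the marker loses if he sets $y_j\neq e$. So block 0 never receives a satisfying assignment, and he cannot win. ∎

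**Remark 1.** For SDL on paths, every edge can be given cost 1. Add to $\mathit{Lose}$ the disjunct
$$\mathit{home}\wedge\neg\Diamond\Big(r\wedge\Diamond r\wedge\mathsf{EF}\,\mathit{end}\wedge\bigwedge_{e}\Diamond(h_e\wedge\Diamond h_e\wedge\Diamond r)\Big).$$
Seriality protects the last loop. If the demon removes any other formerly fixed edge, the traveller can still move to a home state, and this disjunct holds there.

In SUL marks can be reused. The difficulty is that the marker can also undo his moves, and so run a computation backwards. We use the traveller to prevent this.

Fix a set $T_0$ of tracks, and call the subsets of $[N]\times T_0$ *configurations*. An *alternating system* consists of first-order conditions $\mathit{acc}(K)$, $\delta_0(K,K')$ and $\delta_1(K,K')$ on configurations. The *good* configurations form the least set that contains $K$ whenever $\mathit{acc}(K)$ holds, or $K$ has a good $\delta_e$-successor for each $e\in\{0,1\}$. The others are *bad*.

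**Lemma 5.** *For every alternating system there are a reversible home game and a polynomial-time map $K\mapsto X_K$ such that the marker wins from $(X_K,r)$ iff $K$ is good. If the system does not use $<$, neither does the game.*

*Proof.* We use two *registers* $R$ and $R'$, each consisting of two copies of $T_0$. A register is *locked* if its copies agree, and its value is then their common content. Changing a bit in both copies takes two additions or two deletions. So a register that is locked before and after a move keeps its value.

There are seven further tracks $c_j$, for $j\in\mathbb Z_7$. The marks are in *phase* $j$ if $c_j$ and $c_{j+1}$ each have exactly one mark and the other five are empty. In one move the marker can keep the phase or change it by $\pm1$. Any other phase would need two additions.

The marker loses if there is no phase or if the requirement below fails.

| Phase | Requirement | The marker wins if |
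|---|---|---|
| 0 | $R$ locked | traveller at $r$, or $\mathit{acc}(R)$ |
| 1 | both locked, and $\delta_e(R,R')$ if traveller at $h_e$ | traveller at $r$ |
| 2 | both locked | |
| 3 | both locked | traveller not at $h_0$ |
| 4 | both locked, and traveller not at $h_1$ | |
| 5 | $R'$ locked | |
| 6 | both locked, and $R=R'$ | traveller at $r$ |

Let $X_K$ be in phase 5 with both registers locked and equal to $K$.

Suppose play is in phase 5 and $R'=K$ is good. The marker rewrites $R$ to $K$, one mark at a time, and advances to phases 6 and 0. The traveller must avoid $r$ in phases 6, 0 and 1, so she stays at one state $h_e$ throughout them. If $\mathit{acc}(K)$ holds, he wins. Otherwise he writes into $R'$ a $\delta_e$-successor of $K$ that enters the inductive definition of goodness earlier than $K$. He then advances through phases 1 to 5 without passing. In phase 3 the traveller must be at $h_0$, so she cannot be at $h_1$ in phase 4. By induction, he wins.

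Now suppose the initial configuration is bad. Every bad $K$ is non-accepting and has a bit $e(K)$ such that all its $\delta_{e(K)}$-successors are bad. The traveller maintains the following invariant until the marker loses.

- $R$ is bad in every phase other than 5, and $R'$ is bad in every phase other than 0.
- She is at $h_{e(R)}$ in phases 6, 0, 1, at $r$ in phases 2, 5, and at $h_0$ in phases 3, 4.

The locations prescribed for equal or adjacent phases are equal or adjacent, so she can follow the marker. Locked registers keep their values, so the first item needs checking only when he leaves phase 0 or phase 5.

- From 0 to 1, she is at $h_{e(R)}$. So $R'$ must be a $\delta_{e(R)}$-successor of $R$, and it is bad.
- From 0 to 6, or from 5 to 6, the registers must be equal, and one of them is already bad.
- From 5 to 4, she moves from $r$ to $h_1$ instead of $h_0$, and he loses at once.

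No winning condition holds under the invariant. ∎

**Theorem 2.** *SUL has formulas $\Gamma_{\mathrm{path}}$ and $\Gamma_{\mathrm{broom}}$ such that $\mathrm{MC}(\Gamma_{\mathrm{path}},\mathcal P)$ and every $\mathrm{MC}(\Gamma_{\mathrm{broom}},\mathcal B_d)$ are EXPTIME-hard. The formula $\Gamma_{\mathrm{path}}$ has the form $\langle\!\langle\mathrm{ang},\mathrm{dem}\rangle\!\rangle^{1,1}(\alpha\,\mathsf U\,\beta)$ with $\alpha,\beta$ in CTL.*

*Proof.* Since APSPACE = EXPTIME [7], some fixed one-tape alternating machine accepts an EXPTIME-complete language in polynomial space. We may assume that its universal configurations have exactly two successors.

Let $N$ be the space bound on the given input, and let $w$ be the one-letter word of length $N$. Encode a configuration with one track per tape symbol and one track per control state, the current state being marked at the head position. At universal configurations, $\delta_0$ and $\delta_1$ select the two successors. At existential configurations, both are the successor relation. Halting configurations have no successors, and $\mathit{acc}$ tests for the accepting state.

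These conditions are first-order. The initial configuration is good iff the machine accepts. Now apply Lemmas 5 and 4. ∎

We turn to the upper bounds.

**Theorem 3.** *Model checking SUL is in EXPTIME, even when the formula is part of the input. If $\mathcal G$ is subgraph-closed and tame, then $\mathrm{MC}(\varphi,\mathcal G)$ is in P for every SUL formula $\varphi$.*

*Proof.* There are at most $|S|\cdot2^{|S|^2}$ positions over the given states, and each has at most $2^{|S|^2}$ pairs of choices. Labelling positions with subformulas, using the fixed points of Lemma 1, therefore takes exponential time.

For the second statement, fix $\varphi$ with greatest budget $b$. Discard the atoms not in $\varphi$, and replace costs above $b$ by $b+1$. Restrict the model to the component $G$ of the footprint that contains the initial state. The traveller cannot leave this component. Every choice of an agent restricts to a valid choice in it, and every choice in it is valid in the whole model. By Lemma 1 and induction on formulas, the restriction preserves truth.

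Let $k$ bound the vertex integrity of the connected members of $\mathcal G$. By exhaustive search, find $Z$ with $|Z|\leq k$ such that each component of $G-Z$ has at most $k$ states.

In a position, the *type* of such a component $D$ is the isomorphism class of the structure induced on $Z\cup D$, under isomorphisms fixing $Z$ pointwise. This structure includes the current edges, the atoms, the costs, and the traveller's location if she is there. The number of types depends only on $k$ and $\varphi$. The *profile* of the position consists of the structure on $Z$ and the number of components of each type. There are polynomially many profiles.

Pairs of states from different components are always non-edges of cost $b+1$. Hence positions with the same profile are isomorphic. Since $\mathrm{Pre}$ respects isomorphisms, membership in every set computed by the labelling algorithm depends only on the profile.

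Costs are positive, so each agent has at most $(|S|^2+1)^b$ choices in a round. We can therefore explore the reachable profiles, keeping one representative of each, and tabulate the resulting profile for all choices and moves. The labelling algorithm runs on this table in polynomial time. ∎

**Theorem 4 (Dichotomy).** *Each logic $\mathcal L\in\{\mathrm{SDL},\mathrm{SCL},\mathrm{SUL}\}$ has a formula $\Phi_{\mathcal L}$, with budgets at most 4, such that the following holds for every subgraph-closed class $\mathcal G$.*

1. *If $\mathcal G$ is tame, then $\mathrm{MC}(\varphi,\mathcal G)$ is in P for every $\varphi\in\mathcal L$.*
2. *Otherwise, $\mathrm{MC}(\Phi_{\mathcal L},\mathcal G)$ is PSPACE-complete for SDL and SCL, and EXPTIME-complete for SUL. Hardness holds with costs at most 5.*

*Proof.* Item 1 is Theorem 3. For item 2, make a fresh atom $\mathit{path}$ true in the path models and false in the broom models, and put
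$$\Phi_{\mathcal L}:=(\mathit{path}\wedge\Gamma_{\mathrm{path}})\vee(\neg\mathit{path}\wedge\Gamma_{\mathrm{broom}}).$$
By Lemma 2, $\mathcal G$ contains $\mathcal P$ or some $\mathcal B_d$. The corresponding reduction from Theorem 1 or 2 produces 4-footprints in $\mathcal G$, by Lemma 3. Membership follows from the PSPACE algorithms of [5] and from Theorem 3. ∎

The degree of the polynomial in Theorem 3 depends on the formula and the class. For SUL this cannot be avoided.

**Theorem 5.** *For every $c\in\mathbb N$ there are an SUL formula $\varphi$ and a tame subgraph-closed class $\mathcal G$ of forests such that $\mathrm{MC}(\varphi,\mathcal G)$ cannot be solved in time $O(|\mathcal M|^c)$.*

*Proof.* By the time hierarchy theorem, some set of natural numbers is decidable in time $2^{O(m)}$, but not $O(2^{(2c+4)m})$, on $m$-bit inputs. Its unary version $U$ is in P but is not decidable in time $O(n^{2c+3})$.

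Every language in P is accepted by an alternating two-way multihead finite automaton [14]. Take such an automaton for $U$, with binary universal branching. On input $1^n$, let $N=n+1$. Give each head a track, and represent head position $j\in\{0,\dots,N\}$ by any set of $j$ marks on it. Give each control state a track, which has one mark if the state is current and none otherwise.

We can say without $<$ that a track is empty, full, a singleton or unchanged, and that it gains or loses exactly one mark. This yields an alternating system without $<$ whose initial configuration is good iff $1^n\in U$.

Apply Lemmas 5 and 4 with the shape $\mathcal B_1$, and let $\varphi$ be the resulting formula. Units are needed only to translate $<$, so we omit them. Deleting $r$ then leaves components of bounded size. All footprints thus lie in the class $\mathcal G$ of forests of vertex integrity at most some constant.

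The model has $O(n)$ states and size $O(n^2)$, and it can be built in time $O(n^3)$. An $O(|\mathcal M|^c)$ algorithm would decide $U$ in time $O(n^{2c+3})$, a contradiction. ∎

## 5 Related Work

**Logics of Angels and Demons.** The closest results are those of [5]. Its SDL lower bound uses models whose edges form a star. By Theorem 3, that reduction needs its growing formula unless P = PSPACE. Obstruction Logic, in which removals last for one round, has polynomial model checking on all graphs [6]. Gierasimczuk and Thoft [9] describe sabotage games in alternating-time logic and discuss edge-building players.

**Sabotage Games.** Löding and Rohde proved that solving sabotage games is PSPACE-hard [16], so hardness of a fixed edge-removal objective on unrestricted graphs is classical. The related escape game of Bergé, Dailly and Gerard [3] is tractable on trees. Brihaye et al. [4] obtain EXPTIME-completeness when the saboteur redistributes a budget given in the input. Storing information in modified edges, as our switches do, is a familiar device in relation-changing logics [2, 17].

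**Reconfiguration.** The closest structural lower bounds concern one-player reconfiguration. Wrochna [18] proved PSPACE-completeness at bounded bandwidth. Gima, Ito, Kobayashi and Otachi [11] proved it for a fixed monadic second-order condition on forests of depth 3, and we borrow from them the idea of naming objects by numbers of leaves. In their setting the feasibility test is given, tokens are conserved, and moves are reversible. Here the tests must be built from modal operators, the agents of SDL and SCL can never undo a move, and alternation must come from the traveller.

**Vertex Integrity.** Counting components by type, as in Theorem 3, is the standard technique for this parameter [10]. Monadic second-order model checking is fixed-parameter tractable in formula size and vertex integrity [15], also with suitable cardinality constraints [12]. Theorem 5 rules out such a result for SUL.

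## 6 Discussion

On subgraph-closed classes of footprints, fixed specifications of SDL, SCL and SUL are either all polynomial or include one as hard as the unrestricted problem. The boundary is the same for the three logics, and paths and brooms are its only obstructions.

The classification concerns footprints alone. Our lower bounds use modifiable loops, and on brooms they use several different costs. It remains open how the boundary moves if loops are forbidden or all affordable pairs cost the same. We also leave open whether SDL and SCL are fixed-parameter tractable in formula size and vertex integrity, since the proof of Theorem 5 relies on reusing edges.

## Technical Appendix

**Proof of Lemma 1.** The argument is the usual one for ATL [1]. There are finitely many positions over the given states, and the case of $\mathsf X$ is immediate.

For $\mathsf U$, at each position of the least fixed point that violates $\beta$, the coalition makes a choice leading into an earlier approximant. This ensures $\alpha\,\mathsf U\,\beta$. Conversely, fix any strategy of the coalition. Every position outside the fixed point violates $\beta$. At each such position satisfying $\alpha$, pick a reply of the other agents and a move of the traveller that stay outside. The replies depend only on the position, so they form strategies, and the resulting play violates $\alpha\,\mathsf U\,\beta$.

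For $\mathsf R$, the coalition keeps the play inside the greatest fixed point for as long as $\alpha$ has not held. This ensures $\alpha\,\mathsf R\,\beta$. Conversely, fix any strategy of the coalition. A position outside the fixed point that satisfies $\beta$ must violate $\alpha$. It also has a reply and a move leading to a position discarded at an earlier iteration. Following these, the play reaches $\neg\beta$ with $\alpha$ false at all earlier positions. ∎

**Proof of Lemma 2.** Let $\mathcal G$ be subgraph-closed and not tame, and suppose it does not contain all paths. Then for some $\ell$, no member has a path with $\ell$ edges. Fix $k\geq2$.

Take a depth-first search tree of a connected $G\in\mathcal G$. Its depth is less than $\ell$, and every edge of $G$ joins a vertex to one of its ancestors. Call a vertex *heavy* if it has at least $k$ children.

Suppose there are at most $\ell k^\ell$ heavy vertices. Delete them and their ancestors, at most $\ell^2k^\ell$ vertices in total. Each remaining component is spanned by a subtree without heavy vertices, so it has at most $k^\ell$ vertices. This bounds the vertex integrity of $G$ in terms of $k$ and $\ell$.

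Since $\mathcal G$ is not tame, some connected member therefore has more than $\ell k^\ell$ heavy vertices. More than $k^\ell$ of them lie at one depth $j<\ell$. In the tree formed by their paths to the root, some vertex $v$ has at least $k$ children. Choose $k$ of these children, one heavy vertex of depth $j$ at or below each, and $k$ children of each chosen heavy vertex. With the connecting paths, they form $B(d,k)$, where $d=j-\mathrm{depth}(v)$ and $1\leq d<\ell$.

Some value of $d$ occurs for infinitely many $k$. As $B(d,k)$ is a subgraph of $B(d,k+1)$, the class $\mathcal G$ contains $\mathcal B_d$. ∎
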